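# Chaos in the Cortical Branching Model: Inhibition, External Drive, and Long Refractory Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the existence of chaos in the physical regime of the generalized cortical branching model, for supercritical coupling and a sufficiently long excitatory refractory period $\tau$. We first treat the undriven many-body model on sparse random networks of infinite size, under a condition on the weights that holds near the critical point. There, weak inhibition creates chaos. Without it, all intervals between bursts agree up to $O(\ln^2\tau)$. With it, every sequence of intervals from a window of width proportional to $\tau$ is realized. We then treat the mean-field maps of an arbitrary motif without hyperarcs, at all but finitely many excitatory-to-inhibitory couplings. Their bursting attractor has entropy asymptotic to a constant times $(\ln\tau)/\tau$ when the drive is at most $e^{-\gamma\tau}$, with $\gamma$ above a threshold $\gamma_c$. Near criticality this threshold is sharp: for drive $e^{-\gamma\tau}$ with $0<\gamma<\gamma_c$, the attractor is a circle. Near criticality, or for weak inhibition, a set of drives of positive measure gives a strange attractor with a Sinai–Ruelle–Bowen measure.

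## I. INTRODUCTION

The cortical branching model (CBM) describes neurons that excite each other at random and then pass through a refractory period [1]. Beyond its critical point it has an oscillatory phase, which has been compared with epileptic activity. Goetz *et al.* [2] added inhibitory neurons, obtaining the generalized model (GCBM), and derived mean-field (MF) maps for it. One of their aims is to measure how close a network is to chaos.

The evidence for chaos in these models is numerical and concerns the MF maps. Williams-García and Nicolis found a period-doubling route to chaos [3], at couplings for which the transmission "probabilities" exceed one. Most of the chaos in Ref. [2] is also non-physical. That paper reports one physical example, at twice the critical coupling, and observes that inhibition is not needed for it and tends to delay chaos. It has remained open where the physical model is chaotic, whether the many-body network is chaotic at all, and what inhibition and drive do to its chaos.

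Related models give little guidance. The fully connected excitatory map is the epidemic model of Cooke, Calef and Level [4]. Girvan *et al.* [5] divided its oscillations into stages of growth and decay, as we do, and observed periodic and quasiperiodic motion; see also Ref. [6]. Macroscopic chaos has been found numerically in sparse rate networks [7]. Physical measures have been constructed for excitation–inhibition networks with a built-in hyperbolic component [8].

We address these questions for long refractory periods. Activity then comes in separated bursts. Since time is discrete, each burst has a phase $\theta$ modulo one. The burst leaves a fraction $\sigma(\theta)$ of the neurons unused, and this fraction sets the rate at which activity decays during the next $\tau$ steps. Any dependence of $\sigma$ on $\theta$ is therefore multiplied by $\tau$ in the timing of the next burst. This amplification resembles shear-induced chaos in kicked oscillators [9], although our system is autonomous.

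The main difficulty is to decide whether $\sigma$ depends on $\theta$. Near criticality the dependence is smaller than every power of the distance to the critical point, as in the near-constancy phenomena of branching processes [10]. We settle the question by complex analysis. The argument is inspired by Ushiki's theorem on separatrices [11], which does not apply here because the burst map is not invertible.

The paper is organized as follows. Section II defines the model, and Section III shows when bursts depend on their phase. Section IV proves that inhibition creates chaos in the many-body network. Section V gives the entropy, the drive threshold and the strange attractors of the MF maps. Section VI discusses the scope of the results. The appendices contain a notation guide and the technical proofs.

## II. GENERALIZED CORTICAL BRANCHING MODEL

### A. Branching dynamics

A neuron of type $\mathsf n\in\{\mathsf e,\mathsf i\}$ has a state in $\{0,\dots,\tau_{\mathsf n}\}$. An active neuron (state 1) sends a signal along each outgoing arc, independently, with the transmission probability of that arc. Each neuron also receives a spontaneous excitatory signal with probability $p$, the drive. A quiescent neuron (state 0) is active at the next step if its excitatory signals outnumber its inhibitory ones. Nonzero states advance cyclically. We omit the hyperarcs of Ref. [2].

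We consider two kinds of connectivity.

* In a **motif**, each neuron of type $\mathsf n'$ has $k_{\mathsf{nn'}}\ge1$ inputs of type $\mathsf n$. Their transmission probabilities are $\kappa_{\mathsf{nn'}}\ge 0$ times a fixed positive weight profile of sum one. We always assume the physical regime, in which these probabilities are at most one.
* In the **dense network**, all arcs are present, with transmission probabilities $\kappa_{\mathsf{nn'}}/N_{\mathsf n}$, where $N_{\mathsf n}$ is the number of neurons of type $\mathsf n$.

Throughout, $\kappa=\kappa_{\mathsf{ee}}>1$, the period $m=\tau_{\mathsf i}\ge2$ is fixed, and $\tau=\tau_{\mathsf e}$ is large. Constants $c,C>0$ never depend on $\tau$. The E→E probabilities of a motif are $P_1,\dots,P_k$. They sum to $\kappa$, so $k\ge2$. Put

$$g(s)=\prod_{j=1}^k\bigl(1-P_j(1-s)\bigr)\quad\text{(motif)},\qquad g(s)=e^{-\kappa(1-s)}\quad\text{(dense)}.$$

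Let $\sigma_0$ be the fixed point of $g$ in $[0,1)$, and let $\mu_0=g'(\sigma_0)<1$. We write $g^n$ for iterates.

### B. Many-body activity

Given a motif, let every neuron choose its inputs uniformly at random, once and for all. Initially each excitatory neuron is active with probability $\xi$, the seed, and all other neurons are quiescent.

As $N_{\mathsf e},N_{\mathsf i}\to\infty$, the depth-$t$ input neighborhoods of two given neurons are disjoint trees with probability tending to one. By Chebyshev's inequality, the densities of active neurons at time $t$ converge in probability. Their limits $x_t$ and $y_t$ are the probabilities that the root of the infinite input tree, excitatory or inhibitory respectively, is active. They are polynomials in $\xi$.

These limits do not obey the MF maps, because the state of a neuron is correlated with the past of its inputs.

### C. Dynamical maps

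Suppose that the inputs of an excitatory neuron are independently active, with probability $x$ for type $\mathsf e$ and $y$ for type $\mathsf i$. Let $E$ and $I$ count the resulting signals. In the dense network they are Poisson variables with means $\kappa x$ and $\kappa_{\mathsf{ie}}y$. Put $F=\Pr[E>I]$ and $F_1=\Pr[E=I]$, and define $G,G_1$ likewise for an inhibitory neuron. The MF maps of Ref. [2] are

$$
\begin{aligned}
x_{t+1}&=s_t\,(F+pF_1)(x_t,y_t),\qquad s_t=1-\sum_{j=0}^{\tau-1}x_{t-j},\\
y_{t+1}&=\Bigl(1-\sum_{j=0}^{m-1}y_{t-j}\Bigr)(G+pG_1)(x_t,y_t).
\end{aligned}\tag{1}
$$

They define a map $T$ of $\mathbb R^{\tau+m}$. For the dense network they are the exact infinite-size limit, by the law of large numbers applied at each step.

The four functions are entire. Moreover $F=x\hat F$ and $G=x\hat G$, with $\hat F(0,0)=\kappa$ and $F_1(0,0)=1$. On $[0,1)^2$ we have $F,G<1$ and $\hat F,F_1,G_1>0$. There $\hat G>0$ as well, unless $\kappa_{\mathsf{ei}}=0$, in which case $G\equiv0$.

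Where $F+pF_1$ and $G+pG_1$ are positive, Eq. (1) can be solved for the two oldest entries. On that set $T$ is an injective local diffeomorphism.

## III. ISOLATED BURSTS

### A. The burst map

Set $p=0$ and suppress the recovery of excitatory neurons, so that $s_{t+1}=s_t-x_{t+1}$. Then $v_t=(s_t,x_t,y_t,\dots,y_{t-m+1})$ evolves by an entire map $B$ that does not involve $\tau$.

At the resting state $e=(1,0,\mathbf 0)$, the derivative $\mathrm dB$ has the simple eigenvalue $\kappa$, and its other eigenvalues are $1$ and $0$. Let $\mathbf v$ be the $\kappa$-eigenvector with $x$-component one. Poincaré's limit $\Psi(z)=\lim_n B^n(e+\kappa^{-n}z\mathbf v)$ is entire in $z$, is analytic in $\kappa_{\mathsf{ei}}$, and satisfies

$$\Psi(\kappa z)=B(\Psi(z)).$$

Call its first three components $S,X,Y$. Choose $z_0>0$ so that $S$ and $X$ are univalent on $|z|<z_0\kappa^{10}$. The *burst of phase* $\theta$ is the orbit $\Psi_t=\Psi(z_0\kappa^{\theta+t})$, $t\in\mathbb Z$. Its components $S_t,X_t,Y_t$ satisfy $1-S_t=\sum_{j\le t}X_j$.

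**Lemma 1.** *For real $\theta$ the limit $\sigma(\theta)=\lim_{t\to\infty}S_t$ exists, and $\mu=\kappa\sigma$ lies in $(0,1)$. The function $\sigma$ is 1-periodic and real-analytic in $(\theta,\kappa_{\mathsf{ei}})$. There is $\mu_*<1$ such that, on a complex neighborhood of $-6\le\theta\le6$ and for $t\ge0$,*

$$|\mu|\le\mu_*,\qquad \Psi_t=(\sigma,0,\mathbf 0)+O(\mu_*^t),\qquad X_{t+1}/X_t=\mu+O(\mu_*^t).$$

*Proof.* The conditions $s,x>0$, $s+x\le1$, $y_j\ge0$ and $\sum y_j<1$ hold for very negative $t$, and $B$ preserves them. Hence $S_t$ decreases, $\sum X_t\le1$, and $Y_{t+1}\le CX_t$. Since $F\le Cx$, the product $\sigma=S_0\prod_{t\ge0}(1-F(X_t,Y_t))$ is positive.

The ratio $X_{t+1}/X_t=S_t\hat F(X_t,Y_t)$ tends to $\mu$, so $\mu\le1$. If $\mu=1$, then

$$X_{t+1}/X_t\ge1+\kappa\sum_{j>t}X_j-C(X_t+X_{t-1}).$$

The ratio tends to one, so the sum eventually dominates the last term. Then $X_t$ increases, which is impossible.

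In a complex neighborhood of $(\sigma,0,\mathbf 0)$, and for nearby complex $\kappa_{\mathsf{ei}}$, we have $|s_{t+1}-s_t|=|x_{t+1}|\le\mu_*|x_t|$ and $|y_{t+1}|\le C|x_t|$. Nearby orbits therefore converge uniformly and geometrically. This gives the remaining assertions. ∎

### B. Dependence on the phase

**Theorem 1.** *Fix all parameters except $\kappa_{\mathsf{ei}}$.*

*(a) For a motif, $\sigma$ is nonconstant at $\kappa_{\mathsf{ei}}=0$ and at all but finitely many other physical values of $\kappa_{\mathsf{ei}}$.*

*(b) For the dense network, $\sigma$ is constant if $\kappa_{\mathsf{ie}}\kappa_{\mathsf{ei}}=0$. If $\kappa_{\mathsf{ie}}>0$, it is nonconstant for all $\kappa_{\mathsf{ei}}>0$, with finitely many exceptions in each bounded interval.*

Inhibition enters through a Melnikov-type sum. Since $g$ is a bijection of $(\sigma_0,1)$, we can define on that interval

$$M(s)=\sum_{n\in\mathbb Z}\phi(g^n(s)),\qquad \phi(s)=\bigl(s-g(s)\bigr)\bigl(g(s)-g^2(s)\bigr).$$

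The function $M$ is continuous, and $M\circ g=M$. The following lemma is proved in Appendix B.

**Lemma 2.** *(a) For a motif with $\kappa_{\mathsf{ei}}=0$, $\sigma$ is nonconstant. (b) For a motif with $\mu_0>0$, and for the dense network, $M$ is nonconstant.*

*Proof of Theorem 1.* The difference of the values of $\sigma$ at two phases is analytic in $\kappa_{\mathsf{ei}}$, including at the endpoints of its range. Part (a) thus follows from Lemma 2(a).

In the dense network, $1-F=e^{-\kappa x}\bigl(1+\kappa\kappa_{\mathsf{ie}}xy+O(xy^2)\bigr)$. If $\kappa_{\mathsf{ie}}\kappa_{\mathsf{ei}}=0$, then $S_{t+1}=S_te^{-\kappa X_t}=g(S_t)$, so $\sigma=\sigma_0$. In general $Y_t=\kappa_{\mathsf{ei}}X_{t-1}(1+O(\kappa_{\mathsf{ei}}))$. Summing $\ln(1-F)$ over the burst gives, as $\kappa_{\mathsf{ei}}\to0$,

$$\ln\sigma+\kappa(1-\sigma)=\kappa\kappa_{\mathsf{ie}}\kappa_{\mathsf{ei}}\bigl(M(S_0)+o(1)\bigr).$$

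By Lemma 2(b), there are two phases at which $\sigma$ differs for all small $\kappa_{\mathsf{ei}}>0$. Analyticity completes the proof. ∎

## IV. HOW INHIBITION CREATES CHAOS IN THE MANY-BODY NETWORK

In this section $x_t$ and $y_t$ are the exact densities of Section II B. We assume

$$\sum_jP_j^2<\mu_0^2.\tag{2}$$

For each weight profile this holds when $\kappa$ is close to one, since then $\mu_0\to1$. For each $\kappa>1$ it holds when $\max_jP_j$ is small.

Given a level $\ell$, define the *onsets* of the bursts as follows: $t_1$ is the first time with $x_t\ge\ell$, and $t_{j+1}$ is the first such time after $t_j+\tau$.

**Theorem 2.** *Consider a motif satisfying (2), with $p=0$ and $\kappa_{\mathsf{ie}}>0$. Fix a sufficiently small $\ell>0$.*

*(a) If $\kappa_{\mathsf{ei}}=0$, then for large $\tau$, uniformly in $j$ and in the seed $0<\xi\le e^{-\tau}$,*

$$t_{j+1}-t_j=\tau\log_\kappa(\kappa/\mu_0)+O(\ln^2\tau).$$

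*(b) For every sufficiently small $\kappa_{\mathsf{ei}}>0$ there are constants $1<c_-<c_+$ such that the following holds for large $\tau$. For every sequence of integers $\Delta_j\in[c_-\tau,c_+\tau]$, some seed $0<\xi\le e^{-\tau}$ gives $t_{j+1}-t_j=\Delta_j$ for all $j\ge1$.*

In the proof, $\epsilon=\kappa_{\mathsf{ei}}$, $\eta=\kappa_{\mathsf{ie}}\epsilon$ and $L=\lceil\ln^2\tau\rceil$. Constants are independent of $\epsilon$ and $\xi$. The symbol $o(1)$ refers to the joint limit $\epsilon\to0$, $\tau\to\infty$. We set $x_t=0$ for $t<0$, and

$$W_t=\sum_{i=t-\tau}^tx_i,\qquad\lambda_t=x_{t+1}/x_t.$$

### A. Bounds valid at all times

The inputs of the root are independent, and the spikes of an excitatory neuron are at least $\tau+1$ steps apart. So an excitatory root receives no excitatory signal during $[t-\tau,t]$ with probability $g(1-W_t)$. Hence $1-W_{t+1}\ge(1-\xi)g(1-W_t)$, and by induction $1-W_t\ge\sigma_0-C\xi$.

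The root fires at $t+1$ if three independent events occur: it was not seeded, it receives no inhibition at $t$, and its only excitatory signal in $[t-\tau,t]$ arrives at $t$. Since $y_t\le\epsilon x_{t-1}$,

$$(1-\xi)(1-\eta x_{t-1})\,g'(1-W_t)\le\lambda_t\le\kappa.\tag{3}$$

By (2), for small $\epsilon$ and large $\tau$ we have $\lambda_t\ge\lambda_*$, where $\lambda_*$ is a constant with $\lambda_*^2>\sum P_j^2$.

Let $x_{i,t}$ be the probability of firing at both times $i<t$. Each of the two spikes needs a signal, from the same arc or from different arcs. Therefore

$$x_{i,t}\le\Bigl(\sum_jP_j^2\Bigr)x_{i-1,t-1}+\kappa^2x_{i-1}x_{t-1}\quad(i\ge1),\qquad x_{0,t}\le\xi\kappa x_{t-1}.$$

Dividing by $x_ix_t$ and iterating gives

$$x_{i,t}\le Cx_ix_t.\tag{4}$$

### B. Equations during one burst

Call a time $t_*>L$ *regular* if $x_{t_*-1}\le\ell\le x_{t_*}$ and

$$x_{t_*-1-n}\le\ell\kappa^{-n/2}+\tau^{-2}\qquad(0\le n\le\tau+L).$$

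Let $t_*$ be regular and put $t_0=t_*-L$. Then $W_{t_0-1}$ and $W_{t_0}$ are $O(1/\tau)$. Define

$$s_t=1-\sum_{i=t_0}^tx_i,\qquad M_t=\sum_{i=t_0}^tx_ix_{i-1}.$$

We claim that, for $t_0\le t<t_0+\tau$,

$$s_{t+1}=g(s_t+\eta M_t)+O(\epsilon^2+1/\tau),\tag{5}$$

$$\lambda_t=g'(s_t+\eta M_t)+O(\epsilon^2+1/\tau+x_t+x_{t-1}).\tag{6}$$

An inhibitory neuron that receives a given excitatory signal is refractory, or receives another signal at that time, with conditional probability $O(\epsilon)$. Hence $y_i=\epsilon x_{i-1}(1+O(\epsilon))$.

Each inhibitory signal reaching the root in $[t_0,t]$ requires its own transmission on an E→I arc two levels up. There are boundedly many such arcs, and each of their sources fires at most once in the relevant window. So the number of inhibitory signals is bounded, and it exceeds one with probability $O(\epsilon^2)$. The probability of exactly one, at time $i$, is $\eta x_{i-1}$, with errors whose sum over $i$ is $O(\epsilon^2)$.

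Consider the event that the net input is never positive in $[t_0,t]$. Given no inhibitory signal, it has probability $g(s_t)$. Given a single one at time $i$, it has probability $g(s_t)+x_ig'(s_t)$. Its total probability is therefore

$$g(s_t)+\eta M_tg'(s_t)+O(\epsilon^2).\tag{7}$$

The root is quiescent at $t_0$ with probability $1-O(1/\tau)$, so (7) gives (5).

For (6), note that up to $O(x_t(x_t+x_{t-1}))$, the density $x_{t+1}$ is the sum over $j$ of the probability that arc $j$ transmits at time $t$ to a quiescent root. Condition on this transmission, which has probability $P_jx_t$. By (4), the root is still quiescent at $t_0$ with probability $1-O(1/\tau)$. Also, source $j$ is silent during $[t_0,t-1]$. So the conditional probability that the root is quiescent at $t$ is, up to $O(1/\tau)$, given by (7) at time $t-1$ with the $j$th factor of $g$ removed. Summing over $j$ gives (6).

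### C. From one onset to the next

Put $s=s_{t_*}$, which lies in $[1-C\ell,1-\ell]$. We take $\ell$ so small that $g^{-1}(s)-s$ is strictly decreasing on $[1-C\ell,1]$. By (5), for every fixed $n\in\mathbb Z$,

$$s_{t_*+n}=g^n(s)+o(1).\tag{8}$$

After boundedly many steps $s_t$ is near the attracting point $\sigma_0$, and (5) keeps it there. By (6), $x_t$ then decays geometrically. Regularity bounds the terms of $M_t$ before $t_*$. Hence $M_t=M(s)+o(1)$ for $t\ge t_*+L/2$.

Iterating the contraction (5) for a further $L/2$ steps gives

$$s_t+\eta M_t=\sigma_0+\frac{\eta\,(M(s)+o(1))}{1-\mu_0}+O(1/\tau)\qquad(t_*+L\le t<t_0+\tau).$$

Put $t'=t_*+\tau+L$. Use (6) on the range above, and $\lambda_*\le\lambda_t\le\kappa$ for the other $O(L)$ steps between $t_*$ and $t'$. The result is

$$\ln x_{t'}=\tau\bigl[\ln\mu_0+b\epsilon(M(s)+o(1))\bigr]+O(L),\qquad b=\frac{\kappa_{\mathsf{ie}}\,g''(\sigma_0)}{\mu_0(1-\mu_0)}>0.$$

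We also have $x_t\le\tau^{-2}$ throughout $[t_*+L,t']$.

From $t'$ on, as long as $x_t\le\ell$, induction with (3) gives

$$W_t\le\frac2\tau+\frac{x_t}{1-\kappa^{-1/2}},\qquad\lambda_t\ge\kappa(1-CW_t-\xi)\ge\sqrt\kappa,$$

provided $\ell$ is small. This stage lasts $O(\tau)$ steps, so the sum of $\ln(\kappa/\lambda_t)$ over it is bounded. The next onset $t_{**}$ is therefore regular, and

$$t_{**}-t_*=\frac{\tau}{\ln\kappa}\Bigl[\ln\frac\kappa{\mu_0}-b\epsilon\bigl(M(s)+o(1)\bigr)\Bigr]+O(L).\tag{9}$$

If $x_{t_{**}}=\ell$, then $t_{**}+1$ is regular too. The same growth argument, started at time zero, shows that $t_1$ is regular. Setting $\epsilon=0$ in (9) proves part (a).

### D. Prescribing the intervals

Let $s_\ell$ be the solution near one of $g^{-1}(s)-s=\ell$. By Lemma 2(b) there are $s_\pm\in(g(s_\ell),s_\ell)$ with $M(s_+)>M(s_-)$.

Call a compact interval of seeds *full at* $t_*$ if $t_*$ is regular throughout it, $x_{t_*}=\ell$ at one end, and $x_{t_*-1}=\ell$ at the other. By (8), $s$ then runs from $s_\ell+o(1)$ to $g(s_\ell)+o(1)$. Choose a subinterval that $s$ maps onto the segment between $s_-$ and $s_+$. On it $x_{t_*-1}<\ell<x_{t_*}$, so the level is first reached exactly at $t_*$.

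In the next growth stage $x_t$ increases strictly. The time at which its linear interpolation crosses $\ell$ is therefore continuous in $\xi$. Fix a small $\epsilon>0$. By (9), there are $1<c_-<c_+$ such that, for large $\tau$, this time covers $t_*+[c_-\tau-1,\,c_+\tau]$. So for each integer $\Delta\in[c_-\tau,c_+\tau]$, some smaller interval of seeds is full at $t_*+\Delta$.

The first crossing time is also continuous in $\xi$, and it tends to infinity as $\xi\to0$. Hence an initial full interval exists. Repeating the construction with $\Delta_1,\Delta_2,\dots$ gives nested compact intervals, and any seed in their intersection proves part (b). ∎

## V. CHAOTIC DYNAMICS OF THE MEAN-FIELD MAPS

### A. The return map

We return to Eq. (1), for a motif or for the dense network. While the neurons of a burst recover, the quiescent fraction $s_{\tau+n}$ is close to $r_n=\sigma+1-S_n$, which rises from $\sigma$ to one. Define

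$$A=X_0\prod_{t\ge0}\frac{X_{t+1}}{\mu X_t}\prod_{n<0}\frac{r_n}\sigma\prod_{n\ge0}r_n,\qquad D=\sum_{j\in\mathbb Z}\kappa^{-j-1}\prod_{n\ge j}r_n.$$

By Lemma 1 these are positive analytic functions of $\theta$. Both are multiplied by $\kappa$ when $\theta$ increases by one. Put

$$a=A\mu^\tau+pD,\qquad f(\theta)=\log_\kappa(a/z_0),\tag{10}$$

so that $f(\theta+1)=f(\theta)+1$. The two terms of $a$ are the two sources of the next burst: residual activity and the drive.

Let $[\theta,u]$ be the state with $x_{-j}=X_{-j}$ and $y_{-j}=Y_{-j}$, perturbed by $\tau^{-10}u$ in all entries except $x_0$. We use the maximum norm for $u$. These are local holomorphic coordinates for $\operatorname{Re}\theta<10$. The next result is proved in Appendix C.

**Proposition 1.** *Fix $\gamma,K>0$ and let $\tau$ be large. Suppose that the complex quantities $\theta,u,p$ and the integer $n$ satisfy*

$$|\operatorname{Re}\theta|\le6,\quad|\operatorname{Im}\theta|\le K/\tau,\quad|u|\le2,\quad|p|\le e^{-\gamma\tau},$$

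$$K|a|\ge|\mu|^\tau+|p|,\qquad|\operatorname{Re}f+n|\le9.$$

*Then $T^{\tau+n}[\theta,u]=[\theta',u']$, with*

$$\theta'=f(\theta)+n+O(\tau^{-7}),\qquad u'=O(e^{-c\tau}).$$

*For real data and $p\ge0$ the image is a valid probability state. If $p>0$, the orbit of the resting state also reaches a point $[\theta',u']$ with $0<\theta'<2$ and $|u'|<1$.*

We call such an iterate a *return*. Around real data with $|\theta|\le5$, $|u|\le1$, $p\ge0$ and $|f+n|\le8$, the hypotheses hold on a $\theta$-disc of radius $c/\tau$. Cauchy's estimates then give

$$\partial_\theta\theta'=f'+o(1),\qquad\partial_u\theta'=o(1),\qquad\mathrm du'=O(e^{-c\tau}).\tag{11}$$

Let $\mathcal N=\{[\theta,u]:0\le\theta\le2,\ |u|\le1\}$, with $\theta$ and $u$ real. Every point of $\mathcal N$ returns to its interior within $O(\tau)$ steps. So $\mathcal U=\bigcup_{t\ge0}T^t\mathcal N$ is compact, and

$$\mathcal A=\bigcap_{t\ge0}T^t\mathcal U$$

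attracts a neighborhood of itself. We call $\mathcal A$ the *bursting attractor*. For $p>0$ it attracts the network started from rest.

We also need the following lemma, proved in Appendix D.

**Lemma 3.** *(a) Fix the in-degrees, the weight profiles, $m$, and a bound on the other couplings. There is $\kappa_1>1$ such that, for $1<\kappa<\kappa_1$, we have $A'>0$, $D'>0$ and $|\sigma'|\le Ce^{-\pi^2/\ln\kappa}$ at every real phase. Moreover $-\ln\mu\sim\kappa-1$ as $\kappa\to1$.*

*(b) For any $\kappa>1$ and sufficiently small $\kappa_{\mathsf{ei}}\ge0$, we have $D'>0$ wherever $\sigma'=0$.*

### B. Nonequilibrium phase diagram

Put $\sigma_+=\max\sigma$ and $\gamma_c=-\ln(\kappa\sigma_+)>0$.

**Theorem 3.** *(a) Suppose that $\sigma$ is nonconstant, and fix $\gamma>\gamma_c$. As $\tau\to\infty$, uniformly for $0\le p\le e^{-\gamma\tau}$,*

$$h_{\rm top}(T|\mathcal A)=(1+o(1))\,\frac{\ln\kappa}{\ln(1/\sigma_+)}\,\frac{\ln\tau}\tau.$$

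*(b) Let $1<\kappa<\kappa_1$ and fix $\gamma>0$. Suppose either that $\gamma<\gamma_c$ and $p=e^{-\gamma\tau}$, or that $\sigma$ is constant and $0\le p\le e^{-\gamma\tau}$. Then, for large $\tau$, $\mathcal A$ is a circle on which $T$ is a homeomorphism. In particular its entropy is zero.*

*Proof of (a).* Here $a\le C(\kappa\sigma_+)^\tau$, so each return lasts at least $\tau\log_\kappa(1/\sigma_+)-C$ steps. By (11), a return stretches lengths by at most $C\tau$ and contracts two-dimensional areas. An ergodic measure on $\mathcal A$ thus has at most one positive Lyapunov exponent, and that exponent is at most $\ln(C\tau)$ divided by the shortest return time. Ruelle's inequality [12] bounds the entropy by the sum of the positive exponents. The variational principle then gives the upper bound.

For the lower bound, fix a small $\delta>0$. Choose a compact interval $J\subset(0,2)$ on which $\sigma'\ne0$, $\sigma>\sigma_+-\delta$ and $\mu>e^{-\gamma}$. On $J$ we have $|f'|\asymp\tau$. So $J$ contains at least $c\tau$ disjoint compact intervals $J_i$ with $f(J_i)+n_i=[-1,3]$ for some integers $n_i$.

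Any curve joining the faces $\theta=0$ and $\theta=2$ of $\mathcal N$ contains a piece over $J_i$ that $T^{\tau+n_i}$ maps to another such curve. Hence every sequence of symbols $i$ is realized. Orbits with different sequences lie over different intervals at a common time. Each of these returns lasts at most $\tau\log_\kappa(1/(\sigma_+-\delta))+C$ steps. Counting separated orbits and letting $\delta\to0$ gives the lower bound, since $T$ has the same entropy on $\mathcal U$ and on $\mathcal A$.

*Proof of (b).* In both cases, (10) and Lemma 3(a) give $c\le f'\le C$.

Put $\Gamma=\mathcal A\cap\mathcal N$. An orbit can meet $\mathcal N$ only within three steps of the ends of its returns (Appendix C). By compactness, every point of $\Gamma$ is therefore the image of a point of $\Gamma$ under a return.

Take two such images, with return times $\tau+n$ and $\tau+\tilde n$, and suppose that their coordinates satisfy $|\Delta\theta|\le|\Delta u|$. Since $f'\ge c$, the phases of their predecessors differ by $\tilde n-n+o(1)$. Move the second predecessor $\tilde n-n$ steps along its orbit, by changing the length of the return that produced it. The two predecessors now have nearly equal phases and the same return time.

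By (11), their differences satisfy $|\Delta\theta_-|\le|\Delta u_-|$ and $|\Delta u|\le\frac12|\Delta u_-|$. They are again images of points of $\Gamma$ under returns, so the argument repeats indefinitely and forces $\Delta u=0$. Thus $\theta$ is injective on $\Gamma$.

The map $T$ is a homeomorphism of $\mathcal A$, by Section II C; if $p=\kappa_{\mathsf{ei}}=0$, we use that $y\equiv0$ on $\mathcal A$. Every orbit in $\mathcal A$ enters the interior of $\mathcal N$, so $\mathcal A$ embeds locally in a line. Since $T\mathcal N$ meets $\mathcal N$, the sets $\mathcal U$ and $\mathcal A$ are connected. A continuum that embeds locally in a line is a point, an arc or a circle. The first two are excluded because $T$ has no fixed point in $\mathcal A$. ∎

### C. Strange attractors

Positive entropy alone does not make chaos visible from a set of initial conditions of positive volume. A Sinai–Ruelle–Bowen (SRB) measure does. It has a positive Lyapunov exponent and absolutely continuous conditional measures on unstable manifolds.

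**Theorem 4.** *Suppose that $\sigma$ is nonconstant, and that either $\kappa<\kappa_1$ or $\kappa_{\mathsf{ei}}$ is small enough for Lemma 3(b). Fix $\gamma>\gamma_c$. For every large $\tau$ there is a set of drives $p\in(e^{-\gamma\tau},e^{-\gamma_c\tau})$, of positive Lebesgue measure, for which $\mathcal A$ carries an ergodic SRB measure. This measure gives the time averages of a set of physical initial states of positive volume.*

*Proof.* By Lemma 3, $D'>0$ near a maximum point of $\sigma$ in $(0,2)$. Just to its right choose $\theta_1<\theta_0$, with $\sigma'<0$ at both points and

$$e^{-\gamma}<\mu(\theta_0)<\mu(\theta_1).$$

Evaluate $\nu=-\sigma'/\sigma>0$, $\alpha=D'/D>0$ and $p_0=\tau\nu A\mu^\tau/(\alpha D)$ at $\theta_0$. We take $p=\kappa^bp_0$ with complex $|b|<2$.

Near $\theta_1$ the drive is exponentially negligible in (10). On the disc about $\theta_1$ of radius $4/|f'(\theta_1)|\asymp1/\tau$, the function $f$ is affine up to $O(1/\tau)$. For a suitable integer $n_1$, the image of this disc under $f+n_1$ covers $|\theta-\theta_1|\le2$.

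By Proposition 1 and Cauchy's estimates, the graph transforms of $R=T^{\tau+n_1}$ contract holomorphic graphs. They give a saddle fixed point with:

* an unstable manifold $u=\varphi(\theta,b)$, defined for $|\theta-\theta_1|<2$;
* a stable manifold $\theta=\psi(u,b)=\theta_1+O(1/\tau)$, defined for $|u|<1$.

Both are holomorphic, and real for real arguments. One eigenvalue $\Lambda$ of the saddle has $|\Lambda|\asymp\tau$, and the others are $O(e^{-c\tau})$.

Near $\theta_0$, put $\theta=\theta_0+\zeta/\tau$. For bounded complex $\zeta$, Eq. (10) gives

$$f=\text{const}+b+\frac\alpha{\tau\ln\kappa}\Bigl(\zeta+\frac{\kappa^{-b}e^{-\nu\zeta}}\nu\Bigr)+O(\tau^{-2}).$$

The bracket has a nondegenerate critical point at $\zeta=-b\ln\kappa/\nu$. Choose $n_0$ so that $c_0=\text{const}+n_0-\theta_1$ lies in $[0,1)$, and apply $T^{\tau+n_0}$ to this piece of the unstable manifold. Its displacement from the stable manifold is

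$$\theta'-\psi(u',b)=f+n_0-\psi(0,b)+O(\tau^{-7}).$$

By Cauchy's estimates, this function has a nondegenerate critical point in $\zeta$, with critical value $c_0+b+O(1/\tau)$. The critical value has a simple real zero in $b$. At that zero there is a quadratic homoclinic tangency, which unfolds with nonzero speed.

The homoclinic orbit and the saddle consist of states with positive entries, where $T$ is a local diffeomorphism. Lemma 5 of Appendix E therefore gives SRB measures for an iterate of $T$, for a set of $b$ of positive measure. Take an ergodic component and average it along $T$. The resulting measure lies on $\mathcal A$. All its exponents except the first are negative, because returns contract areas. An ergodic SRB measure without zero exponents has a basin of positive volume near its support [13]. ∎

## VI. DISCUSSION

For long refractory periods, chaos in the GCBM needs neither non-physical probabilities nor strong coupling. By Theorems 1 and 3, the MF maps of every purely excitatory motif are chaotic at every $\kappa>1$, once $\tau$ is large and the drive is weak enough. Near the critical point, the drive needed to remove this chaos is $e^{-(\gamma_c+o(1))\tau}$, with $\gamma_c\sim\kappa-1$.

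The role of inhibition differs from what the MF maps of a motif suggest. On a fixed sparse network satisfying (2), excitatory bursts recur almost periodically, and weak inhibition allows arbitrary sequences of intervals. In the near-critical dense network, where Eq. (1) is exact, the excitatory attractor is a circle, and generic inhibition gives it positive entropy at weak drive. This is compatible with the stabilization of the *fixed point* by inhibition found in Ref. [2].

The results have several limits.

* We give no explicit bound on $\tau$. The mechanism needs $\tau\max|\sigma'/\sigma|$ to be large compared with $\ln\kappa$. By Lemma 3, near criticality this requires $\tau$ exponentially large in $1/(\kappa-1)$. We do not certify the numerical example of Ref. [2] at $\tau=40$.
* The infinite-size limit is taken first. Activity between bursts is exponentially small in $\tau$, so a finite network must be very large to follow it.
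* Theorem 2 is a topological statement. It does not describe typical seeds.
* Theorem 4 gives a set of drives of positive measure, but does not show that this set is large.

## APPENDIX A: LIST OF SYMBOLS

| Symbol | Meaning |
|---|---|
| $\tau,\ m$ | excitatory and inhibitory refractory periods |
| $\kappa,\ p,\ \xi$ | E→E branching parameter, drive, seed |
| $g,\ \sigma_0,\ \mu_0$ | generating function, its attracting fixed point, its multiplier |
| $T,\ B$ | MF map and burst map |
| $S_t,X_t,Y_t$ | burst of phase $\theta$ |
| $\sigma,\ \mu=\kappa\sigma$ | unused fraction and decay factor after a burst |
| $M$ | first-order effect of inhibition |
| $A,\ D,\ f$ | residual amplitude, driven amplitude, phase map |
| $\mathcal A,\ \gamma_c$ | bursting attractor and threshold exponent |

Other symbols are local to the section that defines them.

## APPENDIX B: PROOF OF LEMMA 2

**Lemma 4.** *Let $B$ be a polynomial map of $\mathbb C^2$, and let $\Psi$ be entire, with $\Psi'(0)\ne0$ and $\Psi(\kappa z)=B(\Psi(z))$. Assume that:*

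1. *Outside some line that does not contain $\Psi(\mathbb C)$, every point has at most $k$ preimages.*
2. *$\Psi$ maps a real interval into a smooth holomorphic disc $W$ with $B(W)\subset W$, and $B|W$ has a fixed point with multiplier in $(0,1)$.*

*Then there are a polynomial $q$ of degree $d\ge2$ and an entire map $\iota$, with $\iota(\mathbb C)\supset\Psi(\mathbb C)$ and $\iota\circ q=B\circ\iota$. In a Böttcher coordinate near infinity, where $q(w)=w^d$, we have $\iota(e^{2\pi i/d}w)\not\equiv\iota(w)$.*

*Proof.* Consider the set of all irreducible germs of analytic curves in $\mathbb C^2$, and let $\iota$ send a germ to its base point. Puiseux parametrizations make this set a one-dimensional complex manifold, which is Hausdorff by the identity theorem. A nonconstant holomorphic map from a connected Riemann surface to $\mathbb C^2$ has exactly one holomorphic lift, which sends each point to the germ of the image.

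Let $\mathcal R$ be the component containing the lift of $\Psi$. By assumption 2, it also contains the lift of $W$. It is noncompact, since $\iota$ is nonconstant, and it receives a nonconstant map from $\mathbb C$. By uniformization, $\mathcal R$ is $\mathbb C$ or $\mathbb C^*$. The map $B\circ\iota$ lifts to $q:\mathcal R\to\mathcal R$, which has one fixed point of multiplier $\kappa$ and another of multiplier in $(0,1)$.

Suppose that some point had $k+1$ preimages under $q$. Then $q$ would have $k+1$ distinct inverse branches on some disc that $\iota$ maps off the line. At each point of the disc, two branches have the same image under $\iota$. So some two have the same image everywhere, contradicting the uniqueness of lifts.

By Picard's theorem $q$ is therefore rational. If $\mathcal R=\mathbb C^*$, then $q$ is a monomial and its multipliers are integers, which is false. So $\mathcal R=\mathbb C$ and $q$ is a polynomial. It is not affine, since it has two different multipliers. The last assertion follows from the uniqueness of lifts. ∎

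We work in the Böttcher coordinate, and write $\tilde U(w)=U(e^{2\pi i/d}w)$ and $\|U\|_r=\max_{|w|=r}|U|$. If $U$ is a nonconstant entire function on $\mathcal R$, then $\|U\|_r$ increases and is at least $cr$. By the three-circles theorem, $\|U\|_{r^d}/\|U\|_r\to\infty$.

We also use that, for any polynomial $P$ of degree at least two,

$$P(v)=P(\tilde v),\quad v\ne\tilde v\quad\Longrightarrow\quad|v|\le C(1+|v-\tilde v|).\tag{B1}$$

Indeed, the divided difference of $P$ is a polynomial of total degree $\deg P-1$ in $v$ and $v-\tilde v$, in which $v^{\deg P-1}$ has a nonzero coefficient.

**Part (a).** Here $B(s,x)=(s(1-F(x)),\,sF(x))$, where $F$ has degree $k$. Assumption 1 holds with the line $s+x=0$.

Suppose that $\sigma$ is constant. The limit of $s$ along orbits is holomorphic near $(\sigma,0)$, and it equals $s$ when $x=0$. Its level set through $(\sigma,0)$ is thus a smooth invariant disc with multiplier $\kappa\sigma$, and it contains $\Psi(z)$ for large real $z$. So Lemma 4 applies.

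Write $\iota=(S,X)$ and $U=S+X$, which is nonconstant. Then

$$U(w^d)=S(w),\qquad X(w^d)=S(w)F(X(w)).$$

Hence $\tilde S=S$ and $F(\tilde X)=F(X)$, while $\tilde X\not\equiv X$. By (B1), $|X|\le C(1+|\tilde U-U|)$. It follows that

$$\|U\|_{r^d}=\|U-X\|_r\le C\|U\|_r,$$

a contradiction.

**Part (b).** By the Schwarz lemma, the unit disc lies in the basin of $\sigma_0$. So $h=\sum_{n\ge0}\phi\circ g^n$ is holomorphic there, and $h-h\circ g=\phi$. Suppose that $M\equiv M_*$.

*Motif.* Let $\Sigma$ be the entire solution of $\Sigma(\kappa z)=g(\Sigma(z))$ with $\Sigma(0)=1$ and $\Sigma'(0)=-1$. Take

$$B(s,v)=(g(s),\,v+\phi(s)),\qquad\Psi(z)=\Bigl(\Sigma(z),\ \sum_{n\ge1}\phi(\Sigma(\kappa^{-n}z))\Bigr).$$

For $z>0$ the point $\Psi(z)$ lies on the invariant graph $v=M_*-h(s)$, whose multiplier is $\mu_0$. Lemma 4 gives $\iota=(U,V)$ with

$$U(w^d)=g(U(w)),\qquad V(w^d)=V(w)+\phi(U(w)).$$

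Therefore $g(\tilde U)=g(U)$ and

$$\tilde V-V=(U-\tilde U)\bigl(g(U)-g^2(U)\bigr).$$

Since $\tilde\iota\not\equiv\iota$, we have $\tilde U\not\equiv U$. Then (B1) gives $\|V\|_r\ge c\|U\|_r^{1+k^2}$ for large $r$.

On the other hand $|\phi|\le C(1+|g|)^{1+k}$, so $\|V\|_r\le\|V\|_{r^{1/d}}+C\|U\|_r^{1+k}$. Iterating gives $\|V\|_r\le C(\ln\ln r)\|U\|_r^{1+k}$. The two bounds are incompatible, since $k\ge2$.

*Dense network.* The branch $g^{-1}(s)=1+\kappa^{-1}\ln s$ maps $\Omega=\mathbb C\setminus(-\infty,\sigma_0]$ into itself, and its iterates converge to $1$. So $M_*-\sum_{n\ge1}\phi\circ g^{-n}$ extends $h$ to $\Omega$.

The identity $h=(h-\phi)\circ g^{-1}$ continues $h$ across the negative axis from either side. The two continuations agree on $(-1,0)$, and hence along the whole axis. Thus $h$ is entire.

A transcendental entire function has cycles of every period at least two [14]. Summing $h-h\circ g=\phi$ over a 2-cycle $\{s,s'\}$ of $g$ gives $0=-2(s-s')^2$, a contradiction. ∎

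## APPENDIX C: PROOF OF PROPOSITION 1

Put $\delta=\tau^{-10}$ and $\bar a=|\mu|^\tau+|p|$. Let $\rho=e^{-c_1\tau}$, define $n_1$ by $\rho\le\kappa^{n_1}\bar a<\kappa\rho$, and set $t_1=\tau+n_1$. For small $c_1$ we have $n_1\asymp\tau$ and $0<n-n_1<\tau/2$. We may also assume that $\mu_*^{n_1}$, $\tau|p|$ and $\kappa^{-\tau/4}$ are $O(\rho^2)$.

Along bounded orbits, Eq. (1) can be written in two ways:

$$v_{t+1}=B(v_t)+O(|p|+|x_{t+1-\tau}|),\tag{C1}$$

$$x_{t+1}=\lambda_tx_t+p\beta_t,\qquad\lambda_t=s_t\hat F(x_t,y_t),\quad\beta_t=s_tF_1(x_t,y_t).\tag{C2}$$

**1. Burst, $0\le t\le\tau/2$.** In the norm $|s|+C_1|x|+\sum|y_j|$, with $C_1$ large, $\mathrm dB(\sigma,0,\mathbf 0)$ has norm one. By Lemma 1 and (C1), the distance $d_t=|v_t-\Psi_t|$ satisfies

$$d_0=O(\tau\delta),\qquad d_{t+1}\le(1+C\mu_*^t+Cd_t)\,d_t+C\delta.$$

So $d_t=O(\tau\delta)$. Hence $\lambda_t=(X_{t+1}/X_t)(1+O(\tau\delta))$ and $\beta_t=O(1)$.

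**2. Decay and recovery, $\tau/2<t\le t_1$.** Suppose that $|x_j|\le\delta$ for $\tau/2<j\le t$. Then $x_j=X_j+O(\tau\delta)$ for all $-\tau<j\le t$, and $y_t=O(\tau\delta)$. Summation gives $s_t=r_{t-\tau}+O(\tau^2\delta)$, so

$$\lambda_t=\kappa r_{t-\tau}(1+O(\tau^2\delta)),\qquad\beta_t=r_{t-\tau}(1+O(\tau^2\delta)).$$

Solve (C2) as a linear recursion. The products have $O(\tau)$ factors, and hence relative errors $O(\tau^3\delta)$. We obtain

$$|x_t|\le C\bigl(\mu_*^t+|p|+\bar a\kappa^{t-\tau}\bigr)\qquad(0\le t\le t_1),\tag{C3}$$

which justifies the supposition by induction. At time $t_1$ the solution consists of the products and the sum defining $A$ and $D$, truncated at indices of order $\tau$. The truncation errors and the drive received in stage 1 are exponentially small by comparison. Thus

$$z_1:=x_{t_1}=\kappa^{n_1}\bigl(a+O(\tau^3\delta\,\bar a)\bigr).$$

**3. Growth, $t_1\le t\le\tau+n$.** By (C3), $v_{t_1}=e+z_1\mathbf v+w$, where $w=O(\rho)$ has zero $x$-component. The error in (C1) is now $O(\rho^2)$.

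The matrix $J=\mathrm dB(e)$ has bounded powers on $\{x=0\}$. So $\Psi(\kappa^jz_1)+J^jw$ is an orbit of $B$ up to errors $O(\kappa^j\rho^2)$. Let $d_j$ be its distance from $v_{t_1+j}$, in a norm with $\|J\|=\kappa$. Then

$$d_0=O(\rho^2),\qquad d_{j+1}\le\kappa(1+C\kappa^j\rho+Cd_j)\,d_j+C\kappa^j\rho^2.$$

Since $\kappa^j\rho\le C$ throughout this stage, $d_j=O((j+1)\kappa^j\rho^2)=O(\tau\rho)$.

The entries of the final state that date from before $t_1$ are $O(\rho)$, by (C3). The final state is therefore within $O(\tau\rho)$ of the exact burst with

$$z=\kappa^{n-n_1}z_1=\kappa^na\,(1+O(\tau^{-7})).$$

This gives the stated estimates for $\theta'$ and $u'$.

For real data and $p\ge0$, the factors $\lambda_t,\beta_t$ and both quiescent fractions stay positive. So all new $x_t$ are positive and all new $y_t$ are nonnegative, and positive if $p>0$. From rest, (C2) makes $x_t$ grow geometrically until it reaches $\rho$, and stage 3 applies from then on.

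Finally, consider a return from $\mathcal N$ to $\mathcal N$. After the first three steps of stage 1, $s_t$ is too small for the orbit to lie in $\mathcal N$. In stage 2, and before the last three steps of stage 3, $x_t$ is too small. ∎

## APPENDIX D: PROOF OF LEMMA 3

**Part (a).** Put $\delta=\kappa-1$, $z=\delta^2\zeta$, $S=1-\delta U(\zeta)$ and $X=\delta^2V(\zeta)$. While $U$ and $V$ remain bounded along an orbit,

$$
\begin{aligned}
U(\kappa\zeta)&=U(\zeta)+\delta V(\kappa\zeta),\\
V(\kappa\zeta)&=\kappa V(\zeta)\bigl[1-\delta U(\zeta)+O\bigl(\delta^2|V(\zeta)|+\delta^2|V(\zeta/\kappa)|\bigr)\bigr].
\end{aligned}
$$

Induction along orbits, with the hypothesis $|V|\le2|\zeta|$, gives $V=\zeta+O(\zeta^2)$ and $U=O(\zeta)$ on a disc independent of $\delta$. Every limit as $\delta\to0$ solves $\zeta U'=V$, $\zeta V'=V(1-U)$. It therefore equals

$$U=\frac{2\zeta}{2+\zeta},\qquad V=\frac{4\zeta}{(2+\zeta)^2}.$$

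By the convergence of Euler's method, this limit holds uniformly on bounded subsets of $\operatorname{Re}\zeta\ge0$.

At a large fixed radius $R$, both $U-2$ and $V$ are $O(1/R)$. As long as $|U-2|\le1/4$, each step multiplies $|V|$ by at most $\kappa^{-1/2}$. So $U$ changes by only $O(1/R)$ afterwards. On the whole half-plane we obtain

$$|V|\le C\min(|\zeta|,|\zeta|^{-1/2}),\qquad\mu=1-\delta+o(\delta).$$

Take $1\le|\zeta|\le\kappa$ in the half-plane. The factors of index $n$ in the products defining $A$ are $1+O(\delta\kappa^{-|n|/2})$. Hence $|A|\asymp\delta^2$ and $|D|\le C/\delta$, and $D\ge c/\delta$ for real $\zeta$.

The functions $\sigma$, $A/\zeta$ and $D/\zeta$ are 1-periodic in $\theta$. On the strip $|\operatorname{Im}\theta|<\pi/(2\ln\kappa)$, each is holomorphic and bounded by a constant times its minimum on the real axis. Estimating Fourier coefficients shows that their logarithmic derivatives are $O(e^{-\pi^2/\ln\kappa})$ on the real axis. Thus $A'/A$ and $D'/D$ equal $\ln\kappa+O(e^{-\pi^2/\ln\kappa})$, which is positive.

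**Part (b).** By continuity and compactness, it suffices to treat $\kappa_{\mathsf{ei}}=0$. Then $F(x)$ is increasing and concave, and $q=F'/(1-F)$ is positive and nondecreasing. The derivative $w_t=-\partial_\theta S_t$ satisfies

$$w_{t+1}=(1-F(X_t))\,w_t+S_tF'(X_t)(w_t-w_{t-1}).\tag{D1}$$

We show that $\sigma'=0$ implies $w_t>0$ for all $t$. Then $\partial_\theta r_n=w_n>0$, and so $D'>0$.

Since $X_{t+1}=S_tF(X_t)$, the sequence $X_t$ is nondecreasing up to some time $t_*$ and decreasing afterwards. The expansion $1-S=c_1z+c_2z^2+\cdots$ has $c_1>0>c_2$. For very negative $t$ it gives $w_{t-1}>0$ and $w_t/w_{t-1}\ge X_{t+1}/X_t$. For $t<t_*$, Eq. (D1) and concavity propagate this inequality:

$$\frac{w_{t+1}}{w_t}\ge1-F(X_t)+S_tF'(X_t)\Bigl(1-\frac{X_t}{X_{t+1}}\Bigr)\ge\frac{X_{t+2}}{X_{t+1}}.$$

So $w_t>0$ for $t\le t_*$.

Put $H_t=w_t/S_t-q(X_t)w_{t-1}$. By (D1),

$$w_{t+1}/S_{t+1}=H_t+q(X_t)w_t,\qquad H_{t+1}=H_t+\bigl(q(X_t)-q(X_{t+1})\bigr)w_t.$$

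Suppose that $t'>t_*$ is the first time with $w_{t'}\le0$. Then $H_{t'}<0$. By induction, $H_t\le H_{t'}$ and $w_t\le\sigma H_{t'}$ for all $t>t'$. This contradicts $w_t\to-\sigma'=0$. ∎

## APPENDIX E: FROM A TANGENCY TO SRB MEASURES

We use the following special case of the main theorem of Wang and Young [15].

*Let $a$ range over a small interval around a parameter $a_*<2$ at which the critical point of $a-\zeta^2$ is strictly preperiodic. Let $I$ be an interval that these maps send into its interior, and let $\mathbb B$ be a closed unit ball. Let $F_a:I\times\mathbb B\to I$ be smooth, with $F_a(\zeta,0)=a-\zeta^2$ and with a nonzero derivative along $\mathbb B$ at $(0,0)$. Then every family of embeddings of $I\times\mathbb B$ into itself that is sufficiently close to $(F_a,0)$, in $C^3$ jointly with $a$, has an SRB measure for a set of $a$ of positive measure.*

The rescaling below is the classical one for homoclinic tangencies [16]. We give the details because we cannot assume nonresonant eigenvalues.

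**Lemma 5.** *Let $R_b$ be a real-analytic family of local diffeomorphisms with a saddle fixed point. Suppose that one eigenvalue has $|\Lambda|>1$ and that all others have modulus less than $|\Lambda|^{-3}$. Suppose that a second such family $H_b$ maps a piece of the unstable manifold to a curve that has a quadratic tangency with the stable manifold at $b=0$, unfolding with nonzero speed. Then, for a set of $b$ of positive measure arbitrarily close to zero, some composition of these maps has an SRB measure near the saddle.*

*Proof.* Straighten both invariant manifolds and linearize along the unstable one. On a small complex polydisc,

$$R_b(v,w)=\bigl(\Lambda_bv\,(1+O(|w|)),\ w'\bigr),\qquad|w'|\le\lambda|w|,\quad\lambda<|\Lambda_0|^{-3}.$$

The maps $\Phi_n(Z,w,b)=R_b^n(\Lambda_b^{-n}Z,w)$ are then holomorphic on a fixed polydisc. Uniformly in $n$, their components are $\Phi^1_n=Z(1+O(|w|))$ and $\Phi_n^2=O(\lambda^n)$.

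Compose $H_b$ on both sides with iterates of $R_b$. We may then assume that the tangency takes $(v_*,0)$ to $(0,w_*)$, with $v_*$ and $w_*$ as small as we like. The first component of $H_b$ has the form

$$H^1_b(v,w)=\beta(b)+c(b)(v-v_b)^2+O(|v-v_b|^3+|w|),$$

where $v_0=v_*$, $\beta(0)=0$ and $\beta'(0)c(0)\ne0$.

Take $n$ even and put $\varepsilon=\Lambda_0^{-n}$. Use $t=\Lambda_b^n\beta(b)$ as the parameter. For bounded $t$, both $b$ and $db/dt$ are $O(\varepsilon)$. The function

$$E_n(t)=\Phi_n^1\bigl(t,H_b^2(v_b,0),b\bigr)-v_b$$

has derivative close to one, and it has a real zero $t_n$ near $v_*$. Substitute $t=t_n+\varepsilon a$, $v=v_b+\varepsilon\zeta$ and $w=\varepsilon^3\omega$. By Taylor's formula, $R_b^n\circ H_b$ becomes

$$(\zeta,\omega)\mapsto\bigl(E_n'(t_n)\,a+c_n\zeta^2+l_n\zeta,\ 0\bigr)+o(1),$$

where $c_n$ is close to $c(0)$ and $l_n$ is bounded. The error tends to zero uniformly on bounded complex sets, and hence in $C^3$. After bounded affine changes of $\zeta$ and $a$, these embeddings converge to $(a-\zeta^2,0)$.

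To obtain the nonzero transverse derivative, add a variable $\omega_0$ evolving by $\omega_0\mapsto\varepsilon\omega_0$, and add a small fixed multiple of $\omega_0$ to the first component. The extended maps are embeddings, and the theorem of Wang and Young applies to them for large $n$. Their invariant measures and unstable manifolds lie in $\{\omega_0=0\}$, where they coincide with the original maps. ∎

## REFERENCES

[1] R. V. Williams-García, M. Moore, J. M. Beggs, and G. Ortiz, Phys. Rev. E **90**, 062714 (2014).

[2] J. B. Goetz, N. Weerawongphrom, R. V. Williams-García, J. M. Beggs, and G. Ortiz, *A minimal network of brain dynamics: Hierarchy of approximations to quasi-critical neural network dynamics*, arXiv:2512.22093.

[3] R. V. Williams-García and S. Nicolis, *Route to chaos in a branching model of neural network dynamics*, arXiv:2205.06080.

[4] K. L. Cooke, D. F. Calef, and E. V. Level, in *Nonlinear Systems and Applications* (Academic Press, 1977), p. 73.

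[5] M. Girvan, D. S. Callaway, M. E. J. Newman, and S. H. Strogatz, *A simple model of epidemics with pathogen mutation*, arXiv:nlin/0105044.

[6] F. Rozenblit and M. Copelli, *Collective oscillations of excitable elements: order parameters, bistability and the role of stochasticity*, arXiv:1101.6054.

[7] F. L. Metz, *Dynamical mean-field theory of complex systems on sparse directed networks*, arXiv:2406.06346.

[8] M. Tanzi and L.-S. Young, *Existence of physical measures in some excitation-inhibition networks*, arXiv:2105.03339.

[9] G. M. Zaslavsky, Phys. Lett. A **69**, 145 (1978); Q. Wang and L.-S. Young, Commun. Math. Phys. **225**, 275 (2002).

[10] J. D. Biggins and N. H. Bingham, Math. Proc. Cambridge Philos. Soc. **110**, 545 (1991).

[11] S. Ushiki, C. R. Acad. Sci. Paris Sér. A **291**, 447 (1980).

[12] D. Ruelle, Bol. Soc. Brasil. Mat. **9**, 83 (1978).

[13] C. Pugh and M. Shub, Trans. Amer. Math. Soc. **312**, 1 (1989).

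[14] W. Bergweiler, Complex Variables Theory Appl. **17**, 57 (1991).

[15] Q. Wang and L.-S. Young, *Toward a theory of rank one attractors*, Ann. of Math. **167**, 349 (2008).

[16] J. Palis and F. Takens, *Hyperbolicity and Sensitive Chaotic Dynamics at Homoclinic Bifurcations* (Cambridge University Press, 1993); M. Viana, Bol. Soc. Brasil. Mat. **24**, 13 (1993).
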